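\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The Price of Online Rounding in Randomized Service Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers an edge server that receives fractional caching decisions online and must realize them with a random cache of hard capacity. Such rounding increases the instantiating cost. The sample path method used in service caching loses a factor of $3$, and the best known factor, due to Blum, Burch, and Kalai, is $2$. We ask how much of this loss is necessary when services have equal instantiating costs. We give an algorithm that loses only $5/3$, and show that with $N$ services every algorithm loses at least $3/2-2/N$ for all capacities from $2$ to $N-2$. The factor $3/2$ is achieved at both ends of this range. We also find the exact worst-case loss of two restricted classes. It is $2-1/K$ for algorithms that follow one of $K$ deterministic sample paths, and $2$ for algorithms whose cache distribution depends only on the current fractional decision.
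\end{abstract}

\section{Introduction}

An edge server can host only a few services, and it pays for every service that it downloads and sets up. Online policies for this problem often work with a convex relaxation and produce, in each time slot, a probability of caching each service. A rounding step then turns these probabilities into an actual cache.

This step faces three requirements. First, the storage limit must hold for every random outcome. Second, each service must be cached with at least its prescribed probability, so that the forwarding cost does not grow. Third, the cache should change little more than the probabilities do, although future probabilities are unknown.

The ROSC policy of Fan, Hou, and Mai \cite{rosc} rounds by maintaining $K$ sample paths, using a method of Fan \textit{et al.} \cite{fan} that at most triples the instantiating cost. ROSC builds this factor of $3$ into its auxiliary cost function, so the factor shapes both its decisions and its regret bound. In that analysis, $K$ only controls a quantization error. This raises two questions. What is the smallest factor that can replace $3$? And does the use of $K$ sample paths itself affect the answer?

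We study these questions for equal instantiating costs. To our knowledge, the best previous factor is the $2$ of Blum, Burch, and Kalai \cite{bbk}. We go below it by randomizing between two updates, each of which has a guarantee of $2$ on its own. The update of \cite{bbk} is lossless when probability moves from a more likely service to a less likely one. The other update follows Sampford's sampling design \cite{sampford}, and we prove that it is nearly lossless when the two services are about equally likely. A potential function pays for the remaining moves.

We make three contributions. First, we obtain the factor $5/3$ for every capacity $M$ and every number of services $N$. Second, we prove a lower bound of $3/2-2/N$ for $2\le M\le N-2$, and an upper bound of $3/2$ for $M\in\{2,N-2\}$. We also show that no constant below $2$ is possible in general if the cache distribution ignores the past. Third, we show that the worst-case factor with $K$ deterministic sample paths is exactly $2-1/K$. For $3\le M\le N-3$, the gap between $3/2$ and $5/3$ remains open.

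Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:alg} describes the algorithm, which Section~\ref{sec:ratio} analyzes. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:paths} treats sample paths, and Section~\ref{sec:conclusion} closes with open questions.

\section{Related Work}
\label{sec:related}

Online rounding for caching goes back to Blum \textit{et al.} \cite{bbk}, who repair infeasible caches by moving a third item between two random outcomes. Recent work by Huang \textit{et al.} \cite{huang} and Lu \textit{et al.} \cite{lu} still quotes or uses the resulting factor of $2$. Bansal \textit{et al.} \cite{bbn} obtain a constant factor for unequal costs. Si Salem \textit{et al.} \cite{salem} couple consecutive cache distributions by optimal transport, as we do. Buchbinder \textit{et al.} \cite{bnw} study the limits of lossless online rounding for bipartite matching.

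Correlated sampling asks for a single random seed that rounds all fractional points at once. Naor \textit{et al.} \cite{naor} obtain a factor of $O(\log M)$. Anari \textit{et al.} \cite{anari} obtain $6$ for the maximum-entropy distribution, under a conjecture since proved by Cesari and Colomboni \cite{cesari}. Like these works, we analyze infinitesimal changes of the probabilities. Their requirement is stronger than ours, and we do not claim an improvement for it.

Sampford's design has recently been studied in apportionment \cite{correa,aziz}. One step of our analysis, inequality~\eqref{eq:mono}, is an instance of the selection monotonicity proved by Correa \textit{et al.} \cite{correa}. These studies concern monotonicity rather than transport cost.

Cosson and Massouli\'e \cite{cosson} and Yan and Gan \cite{yan} study algorithms that choose among a few deterministic policies. They measure the competitive ratio against an offline optimum, whereas we measure the loss against a given fractional sequence.

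\section{System Model}
\label{sec:model}

There are $N$ services, and the edge server can cache $M$ of them, where $1\le M<N$. Instantiating a service costs $1$, and eviction is free. In time slot $t$, a fractional policy reveals a vector $P_t=[p_{1,t},\dots,p_{N,t}]\in[0,1]^N$ with $\sum_n p_{n,t}\le M$. We call such a vector \emph{full} if its entries sum to $M$. The sequence does not depend on the random choices of the server. With $P_0=\mathbf 0$, its instantiating cost is
\[
C(P_{1:T}):=\sum_{t=1}^T\sum_{n=1}^N|p_{n,t}-p_{n,t-1}|_+ .
\]

\begin{definition}
An online rounding algorithm $\xi$ chooses, after seeing $P_{1:t}$, a random set $S_t$ of at most $M$ services such that $\Pr[n\in S_t]\ge p_{n,t}$ for all $n$.
\end{definition}

The inequality lets the server postpone an eviction until the space is needed. It ensures that, for any requests, the expected forwarding cost is at most that of the fractional policy. If $P_t$ is full, then necessarily $|S_t|=M$ and $\Pr[n\in S_t]=p_{n,t}$.

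\begin{definition}
With $S_0=\emptyset$, let $C(\xi):=\sum_{t=1}^T E|S_t\setminus S_{t-1}|$. The algorithm has rounding ratio $\rho$ if $C(\xi)\le\rho\,C(P_{1:T})+c$ for all inputs, where $c$ does not depend on $T$ or $P_{1:T}$.
\end{definition}

All our algorithms have $c=M$. We also consider two restricted classes.

\begin{definition}
An algorithm is memoryless if the distribution of $S_t$ depends only on $P_t$ whenever $P_t$ is full. A $K$-path algorithm accepts inputs whose entries are multiples of $1/K$, deterministically maintains $K$ caches, and follows one of them, chosen uniformly at the start.
\end{definition}

The rounding step of ROSC is a $K$-path algorithm once its internal choices are fixed, and the factor $3$ in \cite{fan} holds for every such choice.

For distributions $\mu,\mu'$ on sets of size $M$, let $\mathcal W(\mu,\mu')$ be the minimum of $E|S'\setminus S|$ over couplings of $S\sim\mu$ and $S'\sim\mu'$. This is a metric. A server whose cache has distribution $\mu$ can move to $\mu'$ at expected cost $\mathcal W(\mu,\mu')$ by sampling from an optimal coupling, conditioned on its current cache. We write $S+n$ and $S-n$ for adding and removing a service.

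\section{Mixed Online Rounding Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:mor} first rewrites the input as a sequence of transfers between pairs of services. It then processes all transfers with one of two updates, selected by a coin flip at the start.

\begin{algorithm}
\caption{Mixed Online Rounding (MOR)}
\label{alg:mor}
\begin{algorithmic}[1]
\STATE Select the Sampford update with probability $1/3$, and the lazy update otherwise
\STATE $S\leftarrow\{1,\dots,M\}$, $\mu\leftarrow$ the point mass at $S$
\FOR{$t=1$ to $T$}
\STATE Compute the full vector $Q_t$ from $Q_{t-1}$ and $P_t$
\FOR{each transfer leading from $Q_{t-1}$ to $Q_t$}
\STATE Obtain $\mu'$ from $\mu$ by the selected update
\STATE Move $S$ along an optimal coupling of $\mu$ and $\mu'$
\STATE $\mu\leftarrow\mu'$
\ENDFOR
\STATE $S_t\leftarrow S$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Reduction to Transfers}
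\label{sec:reduce}

Let $Q_0$ be the indicator vector of $\{1,\dots,M\}$. To obtain $Q_t$, take the entrywise maximum of $Q_{t-1}$ and $P_t$. Then lower its entries in index order, never below those of $P_t$, until they sum to $M$. Thus $Q_t$ is full, $Q_t\ge P_t$, and
\[
|q_{n,t}-q_{n,t-1}|_+\le|p_{n,t}-q_{n,t-1}|_+\le|p_{n,t}-p_{n,t-1}|_+ .
\]

A \emph{transfer} of size $\delta>0$ from $a$ to $b$ lowers $q_a$ by $\delta$ and raises $q_b$ by $\delta$. We go from $Q_{t-1}$ to $Q_t$ by finitely many transfers, each from an entry that must decrease to one that must increase. The sizes of all transfers sum to at most $C(P_{1:T})$. If the input entries are multiples of $1/K$, every transfer can be taken to have size $1/K$.

Only the last set of each slot is installed. By the triangle inequality, $C(\xi)$ is at most $M$ plus the sum of the expected costs of the transfers.

We view a transfer as a continuous motion, with $x=q_a-\tau$ and $y=q_b+\tau$ for $0\le\tau\le\delta$. Our potential function is $\Phi(Q):=\sum_n q_n(1-q_n)$. It satisfies
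\begin{equation}
\Phi\ge0,\qquad \Phi(Q_0)=0,\qquad \frac{d\Phi}{d\tau}=2(x-y).
\label{eq:phi}
\end{equation}

\subsection{Lazy Update}

This update is a form of the exchange in \cite{bbk}. Let $r:=\min\{\delta,\mu(a\in S,\,b\notin S)\}$. First, replace $a$ by $b$ on probability mass $r$ of the sets that contain $a$ but not $b$.

If $r<\delta$, every set that still contains $a$ also contains $b$. The sets containing both have mass $q_a-r\ge\delta-r$, and those containing neither have mass $1-q_b-r\ge\delta-r$. Pair mass $\delta-r$ of sets $S$ of the first kind with sets $S'$ of the second kind. For each pair, choose $j\in S'\setminus S$ and replace the two sets by $S-a+j$ and $S'-j+b$. The resulting distribution has the required marginals.

\subsection{Sampford Update}

For a full vector $Q$ that is not integral, Sampford's distribution on sets of size $M$ is
\begin{equation}
\mu_Q(S):=\frac1Z\Big(\sum_{n\notin S}q_n\Big)\prod_{n\in S}q_n\prod_{n\notin S}(1-q_n),
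\label{eq:sampford}
\end{equation}
where $Z>0$ is the normalizing constant. The sum in parentheses also equals $\sum_{n\in S}(1-q_n)$. For integral $Q$, let $\mu_Q$ be the corresponding point mass.

Sampford \cite{sampford} proved that $\mu_Q(n\in S)=q_n$ for all $n$. This also shows that $\mu_Q$ is continuous at integral $Q$, and hence at every full $Q$. The Sampford update sets $\mu'=\mu_{Q'}$, where $Q'$ is the vector after the transfer.

\section{Rounding Ratio}
\label{sec:ratio}

This section establishes the guarantee of MOR.

\begin{theorem}
\label{thm:main}
For all $M$, $N$, and $P_{1:T}$,
\[
C(\mathrm{MOR})\le\tfrac53\,C(P_{1:T})+M .
\]
\end{theorem}

We bound the cost of a transfer under each update separately, and then combine the bounds using $\Phi$.

\subsection{Bounding the Sampford Update}

\begin{lemma}
\label{lem:sampford}
If a transfer of size $\delta$ takes $Q$ to $Q'$, then
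\[
\mathcal W(\mu_Q,\mu_{Q'})\le\int_0^\delta\big(1+|x-y|\big)\,d\tau .
\]
\end{lemma}

\begin{IEEEproof}
Split the transfer at the point where $x=y$, if there is one. A part with $x\ge y$ can be reversed, with $a$ and $b$ exchanged, because $\mathcal W$ is symmetric. Hence we may assume $x\le y$ throughout.

Fix $\tau\in(0,\delta)$, so that $0<x\le y<1$. Let $\mu$ be the current Sampford distribution and $\dot\mu$ its derivative in $\tau$. We will construct a nonnegative flow between sets that differ by one swap, with net inflow $\dot\mu(S)$ at every $S$ and total rate at most $1+y-x$. Then $E_\mu f$ changes at rate at most $1+y-x$ for every $f$ with $|f(S)-f(S')|\le|S'\setminus S|$. The lemma follows by integration and Kantorovich duality.

\emph{Step 1: The derivative.} Let $\mathcal C$ be the set of services other than $a$ and $b$. For $V\subseteq\mathcal C$, define
\begin{gather*}
\pi(V):=\prod_{j\in V}q_j\prod_{j\in\mathcal C\setminus V}(1-q_j),\\
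o(V):=\sum_{j\in\mathcal C\setminus V}q_j,\qquad e(V):=\sum_{j\in V}(1-q_j).
\end{gather*}
For $j\in\mathcal C\setminus V$ we have
\begin{equation}
\pi(V)\,q_j=\pi(V+j)(1-q_j).
\label{eq:balance}
\end{equation}
The letters $U$, $R$, and $L$ denote subsets of $\mathcal C$ of sizes $M$, $M-1$, and $M-2$, respectively. Empty sums are zero. Let $s:=x+y$, so that $e(R)=o(R)+s-1$. Put $\Gamma:=\sum_R\pi(R)$ and
\begin{align*}
A&:=\sum_R\pi(R)o(R)=\sum_U\pi(U)e(U),\\
B&:=\sum_L\pi(L)o(L)=\sum_R\pi(R)e(R)=A+(s-1)\Gamma,
\end{align*}
where the equalities between sums follow from \eqref{eq:balance}. None of these quantities depends on $\tau$. By \eqref{eq:sampford},
\begin{align*}
Z\mu(U)&=(1-s+xy)\,\pi(U)e(U),\\
Z\mu(L+a+b)&=xy\,\pi(L)o(L),\\
Z\mu(R+a)&=x(1-y)\,\pi(R)(o(R)+y),\\
Z\mu(R+b)&=y(1-x)\,\pi(R)(o(R)+x).
\end{align*}
The last two lines add up to
\[
\pi(R)\big[(s-2xy)\,o(R)+xy(2-s)\big].
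\]
Summing over all sets gives $Z=A+xy\Gamma$.

Let $\kappa:=(y-x)/Z^2\ge0$. Since $d(xy)/d\tau=x-y$, differentiation yields
\begin{align}
\dot\mu(U)&=-\kappa B\,\pi(U)e(U),\label{eq:dU}\\
\dot\mu(L+a+b)&=-\kappa A\,\pi(L)o(L),\label{eq:dL}
\end{align}
and
\begin{align}
&\dot\mu(R+a)+\dot\mu(R+b)\nonumber\\
&\quad=\kappa\pi(R)\big[(2A+s\Gamma)o(R)-(2-s)A\big]\nonumber\\
&\quad=\kappa\pi(R)\big[Ae(R)+Bo(R)+\Gamma o(R)-A\big].\label{eq:dR}
\end{align}

\emph{Step 2: Sets containing only $a$.} Send flow from $R+a$ to $R+b$ at rate $-\dot\mu(R+a)$. This rate is zero if $\pi(R)=0$. Otherwise it is nonnegative, because $Z\ge xy\Gamma$ gives
\begin{align}
\frac{\dot\mu(R+a)}{\mu(R+a)}
&=-\frac1x-\frac1{1-y}+\frac1{o(R)+y}+\frac{(y-x)\Gamma}{Z}\nonumber\\
&\le-\frac1x+\frac1y+\frac{y-x}{xy}=0 .
\label{eq:mono}
\end{align}

\emph{Step 3: Sets containing both $a$ and $b$.} For $j\in\mathcal C\setminus L$, send flow from $L+a+b$ to $L+j+b$ at rate $\kappa A\pi(L)q_j$. The outflow agrees with \eqref{eq:dL}. By \eqref{eq:balance}, the inflow at $R+b$ is $\kappa A\pi(R)e(R)$.

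\emph{Step 4: Sets containing neither.} Let $\avg(V)$ be the average of $q_i$ over $i\in V$. For $j\in U$, set
\[
h(U,L,j):=\begin{cases}q_j-\avg(U\setminus(L+j)),& j\notin L,\\ 0,& j\in L.\end{cases}
\]
The average is over a nonempty set because $|U\setminus L|\ge2$. Send flow from $U$ to $U-j+b$ at rate
\begin{equation}
\kappa\,\pi(U)\sum_L\pi(L)\big[o(L)(1-q_j)+h(U,L,j)\big].
\label{eq:flow}
\end{equation}

We first check that every bracket is nonnegative. This is clear if $j\in L$. If $j\notin L$, let $u:=\avg(U\setminus(L+j))\in[0,1]$. Then $o(L)\ge q_j+u$, so the bracket is at least
\[
(q_j+u)(1-q_j)+q_j-u=q_j(2-q_j-u)\ge0 .
\]

Next, $\sum_{j\in U}h(U,L,j)=0$, since the leave-one-out averages of a list have the same sum as the list. Hence the outflow from $U$ is $\kappa B\pi(U)e(U)$, which agrees with \eqref{eq:dU}.

The inflow at $R+b$ is the sum of \eqref{eq:flow} over $j\in\mathcal C\setminus R$, with $U=R+j$. By \eqref{eq:balance}, the first term in the bracket contributes $\kappa B\pi(R)o(R)$. In the second term only $j\notin L$ matters, and we substitute $R'=L+j$. Then $\pi(U)\pi(L)=\pi(R)\pi(R')$ and $U\setminus(L+j)=R\setminus R'$. Since $|R'\setminus R|=|R\setminus R'|$, this term contributes
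\begin{align*}
&\kappa\pi(R)\sum_{R'\ne R}\pi(R')\sum_{j\in R'\setminus R}\big(q_j-\avg(R\setminus R')\big)\\
&\quad=\kappa\pi(R)\sum_{R'}\pi(R')\big(o(R)-o(R')\big)\\
&\quad=\kappa\pi(R)\big(\Gamma o(R)-A\big).
\end{align*}

\emph{Step 5: The total rate.} By \eqref{eq:dR}, the inflows at $R+b$ from Steps 2--4 add up to $\dot\mu(R+b)$. Thus the net inflow is correct at every set.

The flows in Steps 2 and 3 are exactly those that evict $a$, and no flow adds $a$. Their total rate is therefore $-dx/d\tau=1$. The flow in Step 4 has total rate $\kappa AB$. We have $A\le Z$, and $B\le Z$ because $s-1\le xy$. Hence $\kappa AB\le y-x$, as required.
\end{IEEEproof}

\subsection{Bounding $C(\mathrm{MOR})$}

\begin{lemma}
\label{lem:lazy}
Under the lazy update,
\[
\mathcal W(\mu,\mu')\le\int_0^\delta\big(1+\mathbf 1\{x\le y\}\big)\,d\tau .
\]
\end{lemma}

\begin{IEEEproof}
The update itself gives a coupling of cost $r+2(\delta-r)=2\delta-r$. Since $\mu(a\in S,\,b\notin S)\ge q_a-q_b$, we have $r\ge\min\{\delta,|q_a-q_b|_+\}$. This is at least the length of the part of $[0,\delta]$ on which $x>y$.
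\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Both updates keep the marginals equal to the current full vector, so MOR is an online rounding algorithm. By Lemmas~\ref{lem:sampford} and~\ref{lem:lazy} and \eqref{eq:phi}, the expected cost of a transfer plus the change in $\Phi/6$ is at most the integral of
\[
\tfrac13\big(1+|x-y|\big)+\tfrac23\big(1+\mathbf 1\{x\le y\}\big)+\tfrac13(x-y).
\]
This equals $5/3$ if $x\le y$. If $x>y$, it equals $1+\frac23(x-y)\le5/3$. Summing over all transfers and using $\Phi\ge0=\Phi(Q_0)$ proves the theorem.
\end{IEEEproof}

In particular, MOR can be applied to the probabilities computed by ROSC. For equal instantiating costs, it replaces the rounding factor $3$ by $5/3$ and needs no quantization.

\section{Limits of Online Rounding}
\label{sec:lower}

We next show that some loss is unavoidable, and that improving on $2$ requires memory.

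\begin{theorem}
\label{thm:lower}
Let $2\le M\le N-2$.
\begin{enumerate}
\item Every online rounding algorithm has ratio at least $3/2-2/N$.
\item If $M\in\{2,N-2\}$, the ratio $3/2$ is achievable.
\item Every memoryless algorithm has ratio at least $2-4/N$, and some memoryless algorithm has ratio $2$.
\end{enumerate}
\end{theorem}

The lower bounds come from a vector at which every distribution admits an expensive transfer.

\begin{lemma}
\label{lem:hard}
Let $2\le M\le N-2$. There are a full vector $Q$ and $\epsilon>0$ with the following property. For every distribution $\mu$ with marginals $Q$, some transfer of size $\epsilon$ leads to a vector $Q'$ such that $\mathcal W(\mu,\mu')\ge(2-4/N)\epsilon$ for all $\mu'$ with marginals $Q'$.
\end{lemma}

\begin{IEEEproof}
Complementing all sets exchanges $M$ with $N-M$ and preserves $\mathcal W$, so we may assume $M\le N/2$. Let $m:=N-M+1\ge N/2$ and $\epsilon:=1/(m-1)$. Give $M-2$ services probability $1$, one service $b$ probability $1-\epsilon$, and each of the remaining $m$ services probability $\epsilon$. This vector $Q$ is full.

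Whenever $b$ is cached, exactly one of the last $m$ services is cached. Hence one of them, say $a$, satisfies
\[
\mu(a\in S,\,b\in S)\ge\frac{1-\epsilon}{m}=\Big(1-\frac2m\Big)\epsilon .
\]
Transfer $\epsilon$ from $a$ to $b$. Every new cache contains $b$ and omits $a$. The cache must therefore change if $b\notin S$, and also if $a,b\in S$. These disjoint events have total probability at least $(2-2/m)\epsilon\ge(2-4/N)\epsilon$.
\end{IEEEproof}

For the upper bound with $M=2$, write $\mu_{ij}:=\mu(\{i,j\})$. We maintain the invariant
\begin{equation}
4\sum_{i<j}\mu_{ij}v_iv_j\le\Big(\sum_n q_nv_n\Big)^2\quad\text{for all }v\in\mathbb R^N.
\label{eq:inv}
\end{equation}
This is a form of the strong Rayleigh property \cite{bbl} for pairs, although we use nothing from that theory.

\begin{lemma}
\label{lem:two}
Let $M=2$, let $\mu$ have marginals $Q$ and satisfy \eqref{eq:inv}, and let a transfer of size $\delta$ take $Q$ to $Q'$. Then some $\mu'$ with marginals $Q'$ satisfies \eqref{eq:inv} and
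\[
\mathcal W(\mu,\mu')+\tfrac14\big(\Phi(Q')-\Phi(Q)\big)\le\tfrac32\delta .
\]
\end{lemma}

\begin{IEEEproof}
In this proof, $x=q_a$ and $y=q_b$ are the values before the transfer, so $0<\delta\le\min\{x,1-y\}$. Let $m_{11}$, $m_{10}$, and $m_{00}$ be the probabilities of caching both of $a$ and $b$, only $a$, and neither. Then $m_{00}=1-x-y+m_{11}$. Taking $v_a=y$, $v_b=x$, and all other entries zero in \eqref{eq:inv} gives
\begin{equation}
m_{11}\le xy,\qquad m_{00}\le(1-x)(1-y).
\label{eq:neg}
\end{equation}
(If $y=0$, this holds because $m_{11}=0$.)

Let $\theta:=1-\delta/x$. Since
\[
m_{00}+\theta m_{10}=1-y-\delta+\delta m_{11}/x,
\]
there is $\lambda\in[0,1]$ with $\lambda(m_{00}+\theta m_{10})=1-y-\delta$. We take $\lambda=1$ if $m_{11}=0$. Let $r:=(1-\lambda)m_{00}$. Then
\begin{equation}
m_{11}-r=x-\delta-\lambda\theta m_{10}=\theta(x-\lambda m_{10})\ge0 .
\label{eq:room}
\end{equation}

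We obtain $\mu'$ by two operations, where $i,j\notin\{a,b\}$. First, a fraction $1-\lambda\theta$ of the mass of each $\{a,j\}$ becomes $\{b,j\}$. Second, a fraction $1-\lambda$ of the mass of each $\{i,j\}$ is paired with an equal mass of $\{a,b\}$, and the two sets become $\{b,i\}$ and $\{b,j\}$. By \eqref{eq:room}, enough mass of $\{a,b\}$ is available, and the new marginal of $a$ is $x-\delta$. The marginals outside $\{a,b\}$ are unchanged, so $\mu'$ has marginals $Q'$. These operations instantiate $b$ on mass $\delta$ and other services on mass $r$. Thus $\mathcal W(\mu,\mu')\le\delta+r$.

We now verify \eqref{eq:inv} for $\mu'$. Adding a constant to all entries of $v$ changes both sides equally, so we may assume $v_b=0$. Let $\tilde v$ be $v$ with $v_a$ multiplied by $\theta$. Then
\begin{align*}
4\sum_{i<j}\mu'_{ij}v_iv_j&=4\lambda\sum_{i<j}\mu_{ij}\tilde v_i\tilde v_j\\
&\le\lambda\Big(\sum_nq_n\tilde v_n\Big)^2\le\Big(\sum_nq'_nv_n\Big)^2 .
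\end{align*}

It remains to bound $r$. If $m_{11}=0$, then $r=0$. Otherwise $y>0$ and $\delta<1$, and \eqref{eq:neg} gives
\[
1-\lambda=\frac{\delta m_{11}/x}{1-y-\delta+\delta m_{11}/x}\le\frac{\delta y}{(1-y)(1-\delta)} .
\]
Hence $r\le\delta y(1-x)/(1-\delta)$. Both $y$ and $1-x$ are at most $1-\delta$, so in either case
\[
r\le\delta\min\{y,1-x\}\le\tfrac12\delta(1-x+y).
\]
Finally, $\Phi(Q')-\Phi(Q)=2\delta(x-y-\delta)\le2\delta(x-y)$, and the claimed bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For part 1, present the vector $Q$ of Lemma~\ref{lem:hard} in every odd slot. In the following even slot, present the vector $Q'$ that the lemma provides for the current distribution of the cache. That distribution is determined by the algorithm and the past inputs, so the whole sequence can be fixed in advance. Each round trip from $Q$ to $Q'$ and back has fractional cost $2\epsilon$. The algorithm pays at least $(2-4/N)\epsilon$ on the way out. It pays at least $\epsilon$ on the way back, since one marginal rises by $\epsilon$. Letting $T\to\infty$ gives the bound.

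For part 2, a point mass on a pair satisfies \eqref{eq:inv}. When $M=2$, apply Lemma~\ref{lem:two} to each transfer and sum. When $M=N-2$, do the same with the vectors $\mathbf 1-Q_t$ and cache the complement of the resulting pair.

For part 3, a memoryless algorithm returns to the same distribution at $Q$. Since $\mathcal W$ is symmetric, it pays at least $(2-4/N)\epsilon$ in both directions. Conversely, always using the Sampford update is memoryless, because $Q_t=P_t$ when $P_t$ is full. It has ratio $2$ by Lemma~\ref{lem:sampford}.
\end{IEEEproof}

\section{Rounding with $K$ Sample Paths}
\label{sec:paths}

We finally return to the sample paths used by ROSC.

\begin{theorem}
\label{thm:paths}
For all $M$, $N$, and $K$, some $K$-path algorithm has ratio $2-1/K$. Conversely, if $2\le J\le K$, $N>MK$, and
\begin{equation}
M>\sum_{i=0}^{J-2}\binom{K-1}{i},
\label{eq:size}
\end{equation}
then every $K$-path algorithm has ratio at least $2-1/J$. In particular, $2-1/K$ is optimal when $K\ge2$, $M\ge2^{K-1}$, and $N>MK$.
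\end{theorem}

\begin{IEEEproof}
Call $\ell_n:=Kq_n$ the \emph{level} of service $n$. For a full vector, it is the number of paths that cache $n$. We multiply all costs by $K$. A transfer of size $1/K$ then has fractional cost $1$, and the algorithm pays the total number of instantiations on all paths. Let $\Psi_J:=\sum_n\ell_n(J-\ell_n)$. For any $J$, such a transfer from $a$ to $b$ changes $\Psi_J$ by
\begin{equation}
2(\ell_a-\ell_b-1),
\label{eq:psi}
\end{equation}
where the levels are taken before the transfer.

For the upper bound, apply the lazy update to whole paths, with $\delta=1/K$. If $\ell_a>\ell_b$, some path contains $a$ but not $b$. The cost is then $1$, and $\Psi_K$ rises by at most $2(K-1)$. If $\ell_a\le\ell_b$, the cost is at most $2$, and $\Psi_K$ falls by at least $2$. In both cases, the cost plus the change in $\Psi_K/(2K)$ is at most $2-1/K$. Since $\Psi_K$ starts at zero and stays nonnegative, the ratio follows.

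For the lower bound, start with $MK$ services at level $1$ and all others at level $0$. All later inputs will be full, with levels in $\{0,\dots,J\}$. Call a service \emph{active} if its level lies in $\{1,\dots,J-1\}$. Each slot makes one transfer, of one of two types.

\emph{Type 1.} If two active services $a$ and $b$ are cached on exactly the same paths, transfer one unit from $a$ to $b$. Some path that held neither must instantiate $b$. That path was full, so it must evict a third service. The level of this service is unchanged, so another path must instantiate it. The cost is at least $2$, and $\Psi_J$ falls by $2$.

\emph{Type 2.} Otherwise, the active services occupy distinct sets of paths. By \eqref{eq:size}, their levels sum to at most
\[
\sum_{j=1}^{J-1}j\binom Kj=K\sum_{i=0}^{J-2}\binom{K-1}{i}<KM .
\]
Hence some service has level $J$. Since $N>MK$, some other service has level $0$. Transfer one unit from the former to the latter. The cost is at least $1$, and $\Psi_J$ rises by $2(J-1)$.

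The paths are deterministic, so this input can be fixed in advance. Let $T_1$ and $T_2$ count the transfers of the two types. Since $\Psi_J$ is bounded, $T_1=(J-1)T_2+O(1)$. Therefore
\[
\frac{2T_1+T_2}{T_1+T_2}\longrightarrow2-\frac1J\qquad\text{as }T\to\infty .
\]
For $J=K$, the right side of \eqref{eq:size} equals $2^{K-1}-1$.
\end{IEEEproof}

For example, take $J=4$. If $K\ge4$, $M>1+\binom K2$, and $N>MK$, then every $K$-path algorithm has ratio at least $7/4$, which is worse than MOR. The inputs in this lower bound are full and have entries at most $4/K$. By Lemma~\ref{lem:sampford}, the Sampford update has ratio at most $1+4/K$ on the same inputs. Thus, for large $K$, nearly all of the loss on these inputs is caused by the restriction to $K$ deterministic paths.

\section{Conclusion}
\label{sec:conclusion}

We have studied the instantiating cost added by rounding fractional caching decisions online. Mixing Sampford's distribution with a lazy exchange lowers the known factor of $2$ to $5/3$, while no constant below $3/2$ is possible in general. The worst-case factor is exactly $3/2$ for caches of size two, $2$ for memoryless algorithms, and $2-1/K$ for $K$ deterministic sample paths. It remains open whether $3/2$ is achievable for every capacity. We have not bounded the running time of MOR. For unequal instantiating costs, our upper bounds carry over only with an extra factor equal to the ratio of the largest cost to the smallest, and the optimal constant in that setting is also open.

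\end{document}
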